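\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\wh}{\widehat}
\newcommand{\Conv}{\mathop{\mbox{\Large$*$}}\limits}

\begin{document}
\title{Beyond weighted least squares: efficient estimation of auto-regressive models with integer-valued random inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the random multiplication integer-valued auto-regression (RMINAR), the means and variances of the inputs can be estimated by four-stage weighted least squares, with consistency and asymptotic normality at every point of the parameter space. This paper shows that this estimator is efficient at no point, and adds a fifth stage in closed form. The new stage exploits congruences and integer division and needs no knowledge of the input distributions. For every order, and for both $\mathbb{N}_0$-valued and $\Z$-valued models, the five-stage estimator is everywhere strongly consistent and asymptotically normal, with a strictly smaller variance in every direction. Second moments of the inputs suffice for the means. Under a support condition met by all the usual innovation distributions, the estimator attains the exact semi-parametric local asymptotic minimax bound. The probabilities of the unobserved inputs are also estimated efficiently at rate $\sqrt n$. In the Poisson model, the gain in efficiency grows exponentially with the mean of the random coefficient.
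\end{abstract}

\section{Introduction}

Inference for count time series driven by unobserved random inputs follows three main routes. The first specifies the input distributions up to a few parameters and maximizes the likelihood. It is efficient when the specification is right, but may be inconsistent otherwise.

The second route uses only the conditional mean and variance. For random coefficient auto-regressions (RCAR) it leads to two-stage least squares (Nicholls and Quinn, 1982), to optimally weighted least squares (WLS; Schick, 1996) and to the four-stage WLS estimator (4SWLSE; Aknouche, 2015). These methods are robust, but their optimality is relative to the moment equations they use. The same holds for recent work on random coefficients in panels (Botosaru and Powell, 2026).

The third route treats the distributions as unknown and seeks the best precision that the full model allows. Koul and Schick (1996) obtained an adaptive estimator of the mean coefficient of a real-valued RCAR(1) model with symmetric inputs. For counts, the closest result is that of Drost {\it et al.}\ (2009), who proved efficiency of the non-parametric maximum likelihood estimator in the INAR($p$) model (see also Faymonville and Jentsch, 2025). There the thinning is binomial, the coefficients sum to less than one, and the innovation has an atom at zero and $p+4$ moments.

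Aknouche, Gouveia and Scotto (2023), henceforth AGS, replaced thinning with multiplication by an integer-valued random coefficient. Their RMINAR model is stationary and ergodic as soon as each coefficient can vanish, even if the observations have infinite mean. They then took the second route and showed that the 4SWLSE is strongly consistent and asymptotically normal everywhere (AGS, Theorems 4 and 5). No efficiency bound appears to be known for this model, in which all $p+1$ input distributions are unspecified.

Least squares ignores the arithmetic of the data. Suppose that $p=1$, that the innovations are small, and that the value $1000$ is followed by $3002$. Almost certainly the coefficient was $3$ and the innovation was $2$. Yet WLS sees a very large conditional variance and learns next to nothing about the innovation.

This paper recovers that information and improves the theorems of AGS in three ways. Firstly, with no additional assumption, a five-stage estimator is everywhere strongly consistent, asymptotically normal and strictly more precise than the 4SWLSE (Theorem \ref{t1}). For the means, fourth moments are no longer required. Secondly, the estimator is locally asymptotically minimax among all estimators, under a condition that covers binomial, Poisson, negative binomial and Skellam innovations with arbitrary coefficient distributions (Theorem \ref{t2}). Thirdly, the same optimality is reached for the probabilities of the inputs (Theorem \ref{t3}).

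Improving an estimator by subtracting its regression on estimators of zero is a known device. It is related to the moment approach of Chamberlain (1987), and was developed for Markov chains by M\"uller {\it et al.}\ (2001) and Penev {\it et al.}\ (2004). The new elements here are an explicit family of such estimators, the proof that it exhausts the restrictions of the model, and the matching lower bound.

Section \ref{s2} recalls the model and derives its arithmetic identities. Section \ref{s3} defines the estimator and states the main results. Section \ref{s4} measures the gain in the Poisson case, and Section \ref{s5} concludes. The proofs are collected in three appendices.

\section{Random multiplication: congruences and division}\label{s2}

\subsection{The $\mathbb{N}_0$-valued and $\Z$-valued RMINAR models}

Fix $p\ge1$ and let $\K$ be $\mathbb{N}_0$ or $\Z$. The RMINAR($p$) model is
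\begin{equation}\label{model}
Y_t=\sum_{j=1}^p\Phi_{jt}Y_{t-j}+\varepsilon_t=W_t'X_t,\qquad t\in\Z,
\end{equation}
where $X_t:=(1,Y_{t-1},\dots,Y_{t-p})'$ and the vectors $W_t=(W_{0t},\dots,W_{pt})':=(\varepsilon_t,\Phi_{1t},\dots,\Phi_{pt})'$ are iid with independent $\K$-valued components. Let $g_j$ be the probability mass function of $W_{jt}$, with mean $\phi_j$ and variance $\sigma_j^2$. Put $g:=(g_0,\dots,g_p)$, $\theta:=(\phi_0,\dots,\phi_p)'$ and $\Lambda:=(\sigma_0^2,\dots,\sigma_p^2)'$. As in AGS, assume

\medskip\noindent\textbf{A0:} $g_j(0)>0$ for $j=1,\dots,p$.\medskip

\noindent Then (\ref{model}) has a unique causal strictly stationary solution, and it is ergodic (AGS, Theorems 1 and 2). The data $Y_{1-p},\dots,Y_n$ come from this solution.

A summable sequence $\mu$ on $\Z$ is viewed as a signed measure with total mass $\overline\mu$, and $\mu^{(a)}$ is its image under $k\mapsto ak$. Note that $(\mu*\nu)^{(a)}=\mu^{(a)}*\nu^{(a)}$. For $\gamma\ge0$, the sequences with $\|\mu\|_\gamma:=\sum_k(1+|k|)^\gamma|\mu(k)|<\infty$ form a Banach algebra $\ell_\gamma$ under convolution, with unit $\delta_0$. The norm of a tuple is the sum of the norms of its components. The symbol $\ell^1$ refers to the unweighted norm on any countable set.

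For $r\in\{1,2\}$, the parameter space $\G_r$ consists of all $g$ that satisfy \textbf{A0}, $\|g\|_{2r}<\infty$ and $\sigma_j^2>0$ for every $j$. The parameter of interest is
\[
\vartheta:=\theta\ \text{ if } r=1,\qquad \vartheta:=(\theta',\Lambda')'\ \text{ if } r=2 .
\]
No moment of $Y_t$ is assumed.

A state is a vector $x=(x_0,\dots,x_p)'\in\{1\}\times\K^p$. Write $z:=(x_0^2,\dots,x_p^2)'$, and define $Z_t$ from $X_t$ in the same way. Given $X_t=x$, the law of $Y_t$ is
\[
P_x=P_x^g:=g_0*g_1^{(x_1)}*\dots*g_p^{(x_p)}.
\]
Let $\pi$ be the law of $X_t$ and $J(x,y):=\pi(x)P_x(y)$ that of $(X_t,Y_t)$. Expectations of functions of $(x,y)$ are taken under $J$. Let $H$ be the space of $f\in L^2(J)$ with $\E(f(X_t,Y_t)|X_t)=0$.

\subsection{Identities between transition laws}

Since the coefficients are integers, (\ref{model}) can be reduced modulo any $q\ge2$. Hence
\begin{equation}\label{cong}
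P_x(y+q\Z)=P_{\tilde x}(y+q\Z)\qquad\text{whenever } x\equiv\tilde x \pmod q .
\end{equation}

For $a\in\K\setminus\{0\}$, let $R_a\mu$ be the image of $\mu$ under the rounded division $k\mapsto\lfloor k/a+1/2\rfloor$. This map does not increase absolute values and vanishes for $|k|<|a|/2$. Thus $R_a$ is a contraction of each $\ell_\gamma$, and
\begin{equation}\label{near}
\|R_ag_0-\delta_0\|_r\le2\sum_{|k|\ge|a|/2}(1+|k|)^rg_0(k)\to0\qquad\text{as }|a|\to\infty .
\end{equation}
Moreover, $R_a(\mu^{(a)}*\nu)=\mu*R_a\nu$. Let $o:=(1,0,\dots,0)'$, and let $o_{ja}$ be the state with $a$ at lag $j$ and zero at the other lags. Then
\begin{equation}\label{div}
P_o=g_0\qquad\text{and}\qquad R_aP_{o_{ja}}=g_j*R_aP_o,\quad j=1,\dots,p .
\end{equation}
Eliminating $g$ gives, for every state $x$,
\begin{equation}\label{elim}
P_x*\Conv_{j=1}^p(R_aP_o)^{(x_j)}=P_o*\Conv_{j=1}^p(R_aP_{o_{ja}})^{(x_j)} .
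\end{equation}

These identities are now written in terms of joint laws, so that no division by a state frequency is needed. For a summable array $M(x,y)$ with rows $M_x:=M(x,\cdot)$, a \emph{control} is a polynomial of one of the forms
\begin{align}
\kappa(M)&=\overline M_{\tilde x}\,M_x(y+q\Z)-\overline M_x\,M_{\tilde x}(y+q\Z),\qquad x\equiv\tilde x\pmod q,\label{c1}\\
\kappa(M)&=\overline M_o\prod_{j=1}^p\overline M_{o_{ja}}\cdot\Big[M_x*\Conv_{j=1}^p(R_aM_o)^{(x_j)}\Big](y)
-\overline M_x\overline M_o^{\,p}\cdot\Big[M_o*\Conv_{j=1}^p(R_aM_{o_{ja}})^{(x_j)}\Big](y).\label{c2}
\end{align}
Its indices are $(q,x,\tilde x,y)$ or $(a,x,y)$, with $y\in\Z$. The derivation of (\ref{cong}) and (\ref{elim}) did not use positivity. Therefore every control satisfies
\begin{equation}\label{zero}
\kappa(M)=0\quad\text{if } M_x=c_xP_x^h\text{ for all } x,
\end{equation}
for any summable real weights $c_x$ and any $h_0,\dots,h_p\in\ell_0$ of mass one. In particular $\kappa(J)=0$, whether or not the states involved are visited.

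The gradient of a functional $\kappa$ is the function $\nabla\kappa(M)(x,y):=\frac{d}{d\epsilon}\kappa(M+\epsilon\delta_{(x,y)})|_{\epsilon=0}$. Differentiating (\ref{zero}) in $c_x$ shows that $\nabla\kappa(J)\in H$. Let $\mathcal C$ be the closed linear span in $H$ of the gradients of all controls, and let $\Pi$ be the orthogonal projection on $\mathcal C$.

\section{Five-stage estimation}\label{s3}

\subsection{The four WLS stages}

For a weight vector $L\in(0,\infty)^{p+1}$, set
\begin{align*}
\wh A_1(L)&:=\frac1n\sum_{t=1}^n\frac{X_tX_t'}{Z_t'L},&
\wh\theta(L)&:=\wh A_1(L)^{-1}\frac1n\sum_{t=1}^n\frac{X_tY_t}{Z_t'L},\\
\wh A_2(L)&:=\frac1n\sum_{t=1}^n\frac{Z_tZ_t'}{(Z_t'L)^2},&
\wh\Lambda(L)&:=\wh A_2(L)^{-1}\frac1n\sum_{t=1}^n\frac{Z_t(Y_t-X_t'\wh\theta(L))^2}{(Z_t'L)^2}.
\end{align*}
The first two stages use a fixed $L=\Lambda_*$ and produce $\wh L:=\wh\Lambda(\Lambda_*)$. The last two produce $\wh\theta(\wh L)$ and $\wh\Lambda(\wh L)$, and the resulting estimator of $\vartheta$ is denoted by $\wh\vartheta_{4n}$. Throughout, an estimator is set to zero when it is not defined.

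With $e:=y-x'\theta$, define
\[
u_L(x,y):=\begin{pmatrix}x\,e/(z'L)\\ z\,(e^2-z'\Lambda)/(z'L)^2\end{pmatrix},\qquad
\wh A(L):=\begin{pmatrix}\wh A_1(L)&0\\0&\wh A_2(L)\end{pmatrix},
\]
keeping only the first block when $r=1$. Put
\[
A:=\E\wh A(\Lambda),\qquad\zeta:=A^{-1}u_\Lambda,\qquad\Sigma_4:=\E(\zeta\zeta').
\]
Theorems 4 and 5 of AGS state that all four stages are strongly consistent on $\G_1$. They also state that, under fourth moment conditions, $\wh\theta(\wh L)$ and $\wh\Lambda(\wh L)$ are asymptotically normal, with covariance matrices equal to the diagonal blocks of $\Sigma_4$. Only the consistency statement is used below.

\subsection{The fifth stage}

Choose a non-decreasing sequence $K_n\to\infty$ and positive numbers $\lambda_n\to0$ with $K_n+1/\lambda_n=n^{o(1)}$, e.g.\ $K_n=1/\lambda_n=\log n$. Let $\kappa_n$ be the finite vector of all controls whose indices have entries at most $K_n$ in absolute value. Let $\wh J$ be the empirical law of $(X_t,Y_t)$, $t=1,\dots,n$, and put
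\[
\wh\xi_t:=\nabla\kappa_n(\wh J)(X_t,Y_t),\qquad \wh\zeta_t:=\wh A(\wh L)^{-1}\wh u(X_t,Y_t).
\]
Here $\wh u$ is $u_{\wh L}$ with $\vartheta$ replaced by $\wh\vartheta_{4n}$. The fifth stage is a ridge regression of $\wh\zeta_t$ on $\wh\xi_t$:
\begin{equation}\label{five}
\wh B:=\Big(\frac1n\sum_{t=1}^n\wh\zeta_t\wh\xi_t'\Big)\Big(\frac1n\sum_{t=1}^n\wh\xi_t\wh\xi_t'+\lambda_n\mathbf I\Big)^{-1},
\qquad \wh\vartheta_{5n}:=\wh\vartheta_{4n}-\wh B\,\kappa_n(\wh J).
\end{equation}
Finally, let
\[
\Sigma_5:=\E\big((\zeta-\Pi\zeta)(\zeta-\Pi\zeta)'\big),\qquad
\wh\Sigma:=\frac1n\sum_{t=1}^n(\wh\zeta_t-\wh B\wh\xi_t)(\wh\zeta_t-\wh B\wh\xi_t)' .
\]

\begin{theo}\label{t1}
Let $r\in\{1,2\}$. For every $g\in\G_r$ and every $\Lambda_*>0$:

i) $\wh\vartheta_{5n}\to\vartheta$ a.s.;

ii) $\sqrt n(\wh\vartheta_{5n}-\vartheta)\overset{D}{\to}\mathcal N(0,\Sigma_5)$, and $\wh\Sigma\to\Sigma_5$ in probability;

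iii) $\sqrt n(\wh\vartheta_{4n}-\vartheta)\overset{D}{\to}\mathcal N(0,\Sigma_4)$, and $\Sigma_4-\Sigma_5$ is positive definite.
\end{theo}
\begin{proof}See Appendix A.\end{proof}

Thus there is no choice of input distributions, and no linear combination of the parameters, for which the 4SWLSE is efficient. As in AGS, the proof of i) needs only second moments, also for the variance components.

\subsection{Efficiency}

Let $\mathcal D$ be the space of directions $d=(d_0,\dots,d_p)$ such that each $d_j\in\ell_r$ is supported in $\K$ and has mass zero. Let $\dot P_x[d]$ and $\dot\vartheta[d]$ be the derivatives of $P_x$ and $\vartheta$ along $g+\epsilon d$ at $\epsilon=0$. Explicitly,
\[
\dot P_x[d]=\sum_{j=0}^pd_j^{(x_j)}*\Conv_{i\ne j}g_i^{(x_i)},
\]
and the components of $\dot\vartheta[d]$ are $\sum_kk\,d_j(k)$ and, if $r=2$, $\sum_k(k-\phi_j)^2d_j(k)$. The Fisher information in the direction $d$ is
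\[
I_g(d):=\sum_{x:\,\pi(x)>0}\pi(x)\sum_y\frac{\dot P_x[d](y)^2}{P_x(y)},
\]
where $0/0=0$ and $c/0=\infty$ for $c>0$. Consider the following conditions.

\medskip\noindent\textbf{A1:} $g_0(0)>0$.

\noindent\textbf{A2:} The support of $g_0$ is finite, or it equals $\K$, or the supports of $g_1,\dots,g_p$ all equal $\K$.\medskip

Condition \textbf{A1} is also assumed by Drost {\it et al.}\ (2009). Whatever the coefficient distributions, both conditions hold for binomial, Poisson and negative binomial innovations when $\K=\mathbb{N}_0$, and for Skellam and negative binomial difference innovations when $\K=\Z$.

A \emph{loss} is a bounded continuous function $w\ge0$ with $w(-v)=w(v)$ and convex sublevel sets. The local asymptotic risk of an estimator sequence $(T_n)$ is
\[
\mathcal R_g(T_n):=\lim_{\delta\downarrow0}\,\limsup_{n\to\infty}\ \sup_{h\in\G_r,\ \|h-g\|_{2r}\le\delta}\E_h\,w\big(\sqrt n(T_n-\vartheta(h))\big).
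\]

\begin{theo}\label{t2}
Let $g\in\G_r$ satisfy \textbf{A1}.

i) The matrix $\Sigma_5$ is the information bound. That is, for every vector $v$,
\[
v'\Sigma_5v=\sup\big\{(v'\dot\vartheta[d])^2:\ d\in\mathcal D,\ I_g(d)\le1\big\}.
\]

ii) If \textbf{A2} also holds, then for every loss and every estimator sequence $(T_n)$,
\[
\mathcal R_g(T_n)\ \ge\ \int w\,d\mathcal N(0,\Sigma_5)\ =\ \mathcal R_g(\wh\vartheta_{5n}).
\]
The lower bound remains true with $\liminf$ in place of $\limsup$.
\end{theo}
\begin{proof}See Appendix B.\end{proof}

\begin{rem}
As in H\'ajek (1972) and Chamberlain (1987), the neighborhoods shrink after $n\to\infty$. This matters because a direction of finite information need not satisfy $\sum_kd_j(k)^2/g_j(k)<\infty$. The least favorable submodels are therefore built near $g$. No lower bound over neighborhoods of radius $O(n^{-1/2})$ is claimed.
\end{rem}

\subsection{The input distributions}

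Under \textbf{A1}, equations (\ref{div}) can be solved for $g$, because $R_ag_0$ has a convolution inverse when $|a|$ is large. Fix $j\in\{0,\dots,p\}$ and $F\subset\K$, and consider $\psi:=\PP(W_{jt}\in F)$. Write $M_{|x}:=M_x/\overline M_x$ and
\[
\rho_a(M):=\min\big(\overline M_o,\overline M_{o_{1a}},\dots,\overline M_{o_{pa}}\big)\big(1-\|R_aM_{|o}-\delta_0\|_0\big),
\]
with $\rho_a(M):=0$ if $\overline M_o=0$. When both factors are positive, define
\[
\Psi_a(M):=M_{|o}(F)\ \text{ if } j=0,\qquad
\Psi_a(M):=\Big[R_aM_{|o_{ja}}*\sum_{k\ge0}(\delta_0-R_aM_{|o})^{*k}\Big](F)\ \text{ if } j\ge1 .
\]
Let $\wh a$ maximize $\rho_a(\wh J)$. Let $\wh\psi_n$ be given by (\ref{five}), with $\Psi_{\wh a}(\wh J)$ in place of $\wh\vartheta_{4n}$ and $\nabla\Psi_{\wh a}(\wh J)(X_t,Y_t)$ in place of $\wh\zeta_t$.

\begin{theo}\label{t3}
Let $r=1$ and let $g\in\G_1$ satisfy \textbf{A1}. Then $\sqrt n(\wh\psi_n-\psi)\overset{D}{\to}\mathcal N(0,\tau^2)$, where
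\[
\tau^2=\sup\{d_j(F)^2:\ d\in\mathcal D,\ I_g(d)\le1\}<\infty .
\]
Under \textbf{A2}, part ii) of Theorem \ref{t2} holds with $(\psi,\wh\psi_n,\tau^2)$ in place of $(\vartheta,\wh\vartheta_{5n},\Sigma_5)$.
\end{theo}
\begin{proof}See Appendix B.\end{proof}

\section{Illustration: the Poisson RMINAR(1) model}\label{s4}

The gain is unbounded already in the simplest model.

\begin{proposition}\label{p1}
Let $p=1$, $\K=\mathbb{N}_0$, $\varepsilon_t\sim\mathcal P(\mu)$ and $\Phi_{1t}\sim\mathcal P(\phi)$. Let $v_4$ and $v_5$ be the asymptotic variances of the four-stage and five-stage estimators of $\mu$. For fixed $\mu>0$,
\[
\liminf_{\phi\to\infty}\mathrm e^{-\phi}v_4>0\qquad\text{and}\qquad\lim_{\phi\to\infty}v_5=\mu .
\]
\end{proposition}
\begin{proof}See Appendix C.\end{proof}

The limit $\mu$ is the variance that would be obtained by averaging the unobserved innovations themselves. The five-stage estimator reaches it without using the Poisson assumption.

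\section{Conclusion}\label{s5}

Integer-valued coefficients impose exact relations between the transition laws of an RMINAR process. One regression on these relations improves the 4SWLSE at every point of the parameter space. Under \textbf{A1} and \textbf{A2}, no further first-order improvement is possible in the local minimax sense.

Three questions are left open. The minimax bound has not been determined when \textbf{A1} or \textbf{A2} fails, although Theorem \ref{t1} still applies there. The model with multiplicative errors of AGS has not been treated. Lastly, the results are asymptotic, and the choice of $K_n$ and $\lambda_n$ in short series calls for a numerical study.

\appendix
\section{Proof of Theorem \ref{t1}}

The proof rests on four lemmas. In view of Theorem \ref{t2}, the sample of size $n$ is drawn under $g^n\in\G_r$, where $\|g^n-g\|_{2r}\to0$. A superscript $n$ marks quantities computed under $g^n$, and $C$ denotes constants independent of $n$. The symbol $O_p^*(a_n)$ means $O_p(a_nn^\epsilon)$ for every $\epsilon>0$. Set
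\[
S_n(f):=n^{-1/2}\sum_{t=1}^n\big(f(X_t,Y_t)-\E^nf\big).
\]

Fix a compact box $\mathcal B\subset(0,\infty)^{p+1}$ with $\Lambda$ and $\Lambda_*$ in its interior. On $\mathcal B$ one has $z'L\ge|x|^2/C$, while $|Y_t-X_t'\theta^n|\le C|X_t|(1+|W_t|)$. Hence every partial derivative $\partial$ in $L$, of order between $0$ and $p+2$, satisfies
\begin{equation}\label{env}
|\partial u_L^n(X_t,Y_t)|\le C(1+|W_t|)^r .
\end{equation}
The square of the right side is uniformly integrable along $(g^n)$.

\begin{lemma}\label{l1}
There is an infinite set $\mathcal A\subset\K$, containing the support of $g_0$, such that $\pi(x)>0$ on $\{1\}\times\mathcal A^p$. For every large prime $q$, each residue class modulo $q$ contains infinitely many elements of $\mathcal A$.
\end{lemma}
\begin{proof}
Fix $b\ne0$ with $g_p(b)>0$. Let $\mathcal A$ be the smallest set that contains the support of $g_0$ and is stable under the maps $a\mapsto ba+k$ with $g_0(k)>0$. Any value in $\mathcal A$ can be forced on $Y_{t-j}$ by prescribing the inputs at finitely many of the times $t-j,t-j-p,\dots$. Indeed, take the first $p-1$ coefficients equal to zero, and the last one equal to zero at the earliest of these times and to $b$ afterwards. The times used for $j=1,\dots,p$ are disjoint, so $\pi>0$ on $\{1\}\times\mathcal A^p$.

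Take $k_1\ne k_2$ in the support of $g_0$. Suppose a finite non-empty subset $F$ of $\Z$ or $\Z/q\Z$ contains $bF+k_1$ and $bF+k_2$, and multiplication by $b$ is injective. By counting, both sets equal $F$, so $F$ is invariant under translation by $k_1-k_2$. This is impossible in $\Z$, hence $\mathcal A$ is infinite. For a prime $q$ not dividing $b(k_1-k_2)$, apply the argument to the set $F$ of classes containing infinitely many elements of $\mathcal A$. It gives $F=\Z/q\Z$.
\end{proof}

A polynomial that vanishes on a product of infinite sets is zero. Thus Lemma \ref{l1} shows that $\E\wh A_1(L)$ and $\E\wh A_2(L)$ are positive definite.

\begin{lemma}\label{l2}
i) Let $Q^h$ and $\pi^h$ be the transition matrix and stationary law of $(X_t)$ under $h$, and let $Q=Q^g$. Then
\begin{equation}\label{pert}
\pi^h-\pi=\pi^h(Q^h-Q)\sum_{k\ge0}Q^k,
\end{equation}
where $\sum_kQ^k$ is a bounded operator on the elements of $\ell^1$ of mass zero. In particular $J^n\to J$ in $\ell^1$.

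ii) $\E^nS_n(f)^2\le C\,\E^nf^2$.

iii) Let $f_L$ be smooth in $L\in\mathcal B$. Suppose its derivatives of order $0,\dots,p+2$ have integrable envelopes and $L^2(J^n)$-norms at most $c$. Then
\[
\E^n\sup_{L\in\mathcal B}\big(|S_n(f_L)|^2+|\nabla_LS_n(f_L)|^2\big)\le Cc^2 .
\]

iv) Let $D_n:=\sum\|\wh J_x-J^n_x\|_0$, where the sum is over the states with $\max_j|x_j|\le K_n$. Then $\E^nD_n^2\le n^{-1+o(1)}$.
\end{lemma}
\begin{proof}
i) With probability $\beta:=\prod_{j\ge1}g_j(0)^p$, all coefficients vanish during $p$ consecutive steps, and the state then consists of fresh innovations. So $Q^p$ contracts measures of mass zero by the factor $1-\beta$. Now (\ref{pert}) follows from $(\pi^h-\pi)(\mathbf I-Q)=\pi^h(Q^h-Q)$. The last claim follows from $\sup_x\|P_x^h-P_x\|_0\le\|h-g\|_0$.

ii) The same contraction shows that $(X_t,Y_t)$ is $\varphi$-mixing at a geometric rate, uniformly in $n$. The covariance at lag $k$ is at most $2\varphi_k^{1/2}\E^nf^2$ in absolute value (Billingsley, 1968, Section 20, Lemma 1).

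iii) By Sobolev's inequality on a box of dimension $p+1$, the supremum is at most $C\sum_\partial\int_{\mathcal B}S_n(\partial f_L)^2dL$, where the sum is over derivatives of order at most $p+2$. Apply ii).

iv) By ii) and the inequalities of Minkowski and Cauchy--Schwarz,
\[
\big(n\,\E^n\|\wh J_x-J_x^n\|_0^2\big)^{1/2}\le C\sum_yP_x^n(y)^{1/2}\le C\|P_x^n\|_2^{1/2}\le C|x| .
\]
There are $n^{o(1)}$ states in the sum, each with $|x|\le CK_n$.
\end{proof}

Put $\xi^n:=\nabla\kappa_n(J^n)$ and $\Gamma^n:=\E^n(\xi^n\xi^{n\prime})$, and define
\[
\Pi_nf:=\E^n(f\xi^{n\prime})(\Gamma^n+\lambda_n\mathbf I)^{-1}\xi^n .
\]
Each control is the difference of two multilinear forms on $\ell^1$, of norm at most one and degree at most $2p+2$, evaluated on the diagonal. Its first two derivatives are therefore bounded on the unit ball by a constant depending only on $p$. The vector $\kappa_n$ has $n^{o(1)}$ components and involves only the rows that appear in $D_n$. Since $\kappa_n(J^n)=0$ and $\E^n\xi^n=0$, Taylor's formula and Lemma \ref{l2} give $\sup|\xi^n|\le n^{o(1)}$, $S_n(\xi^n)=O_p^*(1)$, and
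\begin{equation}\label{taylor}
\big|\sqrt n\,\kappa_n(\wh J)-S_n(\xi^n)\big|+\max_t\big|\wh\xi_t-\xi^n(X_t,Y_t)\big|+\Big|\frac1n\sum_{t=1}^n\wh\xi_t\wh\xi_t'-\Gamma^n\Big|=O_p^*(n^{-1/2}).
\end{equation}

\begin{lemma}\label{l3}
The operator $\Pi_n$ is a contraction of $L^2(J^n)$. Let $f^n\in H^n$ converge pointwise to $f\in H$, with $|f^n(X_t,Y_t)|\le C(1+|W_t|)^r$, and put $\tau_n^2:=\E^n(f^n-\Pi_nf^n)^2$. Then:

i) $\limsup\tau_n^2\le\E(f-\Pi f)^2$;

ii) if $g^n=g$ for all $n$, then $\Pi_nf\to\Pi f$ in $L^2(J)$;

iii) $S_n(f^n-\Pi_nf^n)\overset D\to\mathcal N(0,\tau_\infty^2)$ along any subsequence on which $\tau_n\to\tau_\infty$.
\end{lemma}
\begin{proof}
For any square integrable $f$, write $\Pi_nf=\alpha_n'\xi^n$. The vector $\alpha_n$ minimizes $\E^n(f-\alpha'\xi^n)^2+\lambda_n|\alpha|^2$, and the normal equations give
\[
\E^n(f\,\Pi_nf)=\E^n(\Pi_nf)^2+\lambda_n|\alpha_n|^2 .
\]
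This proves the contraction property and the bound $\lambda_n|\alpha_n|^2\le\E^nf^2$.

i) Let $\kappa$ be a fixed finite linear combination of controls. By minimality,
\[
\tau_n^2\le\E^n\big(f^n-\nabla\kappa(J^n)\big)^2+O(\lambda_n).
\]
The right side tends to $\E(f-\nabla\kappa(J))^2$, by Lemma \ref{l2} i) and uniform integrability. Take the infimum over $\kappa$.

ii) Since $\Pi_nf\in\mathcal C$, one has $\E(\Pi_nf-\Pi f)^2=\E(f-\Pi_nf)^2-\E(f-\Pi f)^2$. This tends to zero by the argument of i).

iii) The summands are martingale differences. Since $\sup|\Pi_nf^n|\le n^{o(1)}$ and the $(f^n)^2$ are uniformly integrable, Lindeberg's condition holds. The conditional variances are functions of $X_t$ bounded by $n^{o(1)}$, so their average is $\tau_n^2+o_p(1)$ by Lemma \ref{l2} ii). The martingale central limit theorem applies (Hall and Heyde, 1980, Corollary 3.1).
\end{proof}

\begin{lemma}\label{l4}
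It holds that
\[
\sqrt n(\wh\vartheta_{4n}-\vartheta^n)=S_n(\zeta^n)+o_p(1),\qquad
\sqrt n(\wh\vartheta_{5n}-\vartheta^n)=S_n(\zeta^n-\Pi_n\zeta^n)+o_p(1).
\]
\end{lemma}
\begin{proof}
By Lemma \ref{l2} i) and iii), the matrices $\wh A_1(L)$ and $\wh A_2(L)$ converge in probability to their positive definite limits, uniformly on $\mathcal B$. By (\ref{env}) and the same lemma, $\wh\theta(L)-\theta^n=O_p(n^{-1/2})$ uniformly.

Write $e_t:=Y_t-X_t'\theta^n$ and expand the square in $\wh\Lambda(L)$. The cross term is the product of $\wh\theta(L)-\theta^n$ with the average of the centered matrices $Z_tX_t'e_t/(Z_t'L)^2$. By Lemma \ref{l2} iii), this average is $O_p(n^{-1/2})$ uniformly. So, uniformly on $\mathcal B$,
\[
\wh\Lambda(L)-\Lambda^n=\wh A_2(L)^{-1}\frac1n\sum_{t=1}^n\frac{Z_t(e_t^2-Z_t'\Lambda^n)}{(Z_t'L)^2}+O_p(n^{-1}).
\]
At $L=\Lambda_*$ the summands are centered and uniformly integrable, even if $r=1$. Truncation and Lemma \ref{l2} ii) give $\wh L-\Lambda^n=o_p(1)$. Hence
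\begin{equation}\label{e1}
\sqrt n(\wh\vartheta_{4n}-\vartheta^n)=\wh A(\wh L)^{-1}S_n(u_L^n)\big|_{L=\wh L}+o_p(1).
\end{equation}

In particular $\wh\vartheta_{4n}$ is $\sqrt n$-consistent, so $|\wh u-u^n_{\wh L}|(X_t,Y_t)\le O_p(n^{-1/2})(1+|W_t|)$ uniformly in $t$. Use this, (\ref{taylor}), and Lemma \ref{l2} iii) for each entry of $u_L^n\xi^{n\prime}$, to obtain
\begin{equation}\label{cross}
\frac1n\sum_{t=1}^n\wh\zeta_t\wh\xi_t'=\wh A(\wh L)^{-1}\E^n(u_L^n\xi^{n\prime})\big|_{L=\wh L}+O_p^*(n^{-1/2}).
\end{equation}
The inverse matrix in (\ref{five}) has norm at most $1/\lambda_n$. By (\ref{taylor}), it differs from $(\Gamma^n+\lambda_n\mathbf I)^{-1}$ by $\lambda_n^{-2}O_p^*(n^{-1/2})=O_p^*(n^{-1/2})$. Consequently,
\begin{equation}\label{e2}
\sqrt n\,\wh B\kappa_n(\wh J)=\wh A(\wh L)^{-1}S_n(\Pi_nu_L^n)\big|_{L=\wh L}+O_p^*(n^{-1/2}).
\end{equation}
The operator $\Pi_n$ is a contraction and commutes with derivatives in $L$. Thus Lemma \ref{l2} iii) applies to $u_L^n$ and to $\Pi_nu_L^n$, with a constant independent of $n$. By the mean value theorem, $\wh L$ can be replaced by $\Lambda^n$, and $\wh A(\wh L)$ by $A^n$, in (\ref{e1}) and (\ref{e2}) at the cost of $o_p(1)$.
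\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Take $g^n=g$.

a) \emph{Strong consistency.} By Lemma \ref{l2} iv), $\PP(D_n>n^{-1/5})\le n^{-3/5+o(1)}$, which is summable along the squares. If $m$ is the smallest square with $m\ge n$, then $D_n\le D_m+2(m-n)/m$. So $D_n=O(n^{-1/5})$ and $|\kappa_n(\wh J)|\le n^{-1/5+o(1)}$ a.s. By the strong consistency of the four stages, a.s.\ for large $n$, $|\wh\zeta_t|\le C(1+|W_t|)^2$ for all $t\le n$. The ergodic theorem then gives $|\wh B|\le n^{o(1)}$ a.s., and the correction in (\ref{five}) tends to zero a.s.

b) \emph{Limit laws.} The limit law of $\wh\vartheta_{5n}$ follows from Lemmas \ref{l3} and \ref{l4} and the Cram\'er--Wold device. That of $\wh\vartheta_{4n}$ follows from Lemma \ref{l4} and the martingale central limit theorem.

c) \emph{Covariance estimator.} Expand the product defining $\wh\Sigma$ into four terms. The first tends to $\Sigma_4$, because $|\wh\zeta_t-\zeta(X_t,Y_t)|\le o_p(1)(1+|W_t|)^r$ uniformly in $t$. Let $\tilde\zeta:=\wh A(\wh L)^{-1}u_{\wh L}$, which tends to $\zeta$ in $L^2(J)$ in probability. By (\ref{taylor}) and (\ref{cross}), the other three terms sum to
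\[
\int\big[-(\Pi_n\tilde\zeta)\tilde\zeta'-\tilde\zeta(\Pi_n\tilde\zeta)'+(\Pi_n\tilde\zeta)(\Pi_n\tilde\zeta)'\big]dJ+o_p(1).
\]
By Lemma \ref{l3}, this tends to $-\E(\Pi\zeta\,\Pi\zeta')=\Sigma_5-\Sigma_4$.

d) \emph{Strict improvement.} Suppose that $v'(\Sigma_4-\Sigma_5)v=0$, so that $s:=v'\zeta$ is orthogonal to $\mathcal C$. With $V:=z'\Lambda$ and $(c',b')':=A^{-1}v$, where $b:=0$ if $r=1$,
\[
s(x,y)=\frac{c'x}{V}\,e+\frac{b'z}{V^2}(e^2-V).
\]
The rows of $sJ$ have mass zero. Hence the derivative of the control (\ref{c1}) at $J$ in the direction $sJ$ is
\[
\pi(x)\pi(\tilde x)\sum_{k\in y+q\Z}\big(s(x,k)P_x(k)-s(\tilde x,k)P_{\tilde x}(k)\big),
\]
and it vanishes. So, with $\omega:=2\pi/q$, the quantity $\E(s(X_t,Y_t)\mathrm e^{\mathrm i\omega Y_t}|X_t=x)$ depends only on $x$ modulo $q$, among the states of positive probability.

Let $q$ be a large prime and $\epsilon\in\{1,-1\}$. Put $\omega_0:=\omega$ and $\omega_j:=\epsilon\omega$ for $j\ge1$, and define
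\[
l_j:=\frac{\E\big((W_{jt}-\phi_j)\mathrm e^{\mathrm i\omega_jW_{jt}}\big)}{\E\,\mathrm e^{\mathrm i\omega_jW_{jt}}},\qquad
m_j:=\frac{\E\big(((W_{jt}-\phi_j)^2-\sigma_j^2)\mathrm e^{\mathrm i\omega_jW_{jt}}\big)}{\E\,\mathrm e^{\mathrm i\omega_jW_{jt}}}.
\]
As $q\to\infty$, the denominators tend to one and $l_j\sim\mathrm i\sigma_j^2\omega_j\ne0$. By the independence of the inputs, there is a constant $K$ such that
\[
(c'x)\,V\sum_jl_jx_j+(b'z)\Big(\sum_jm_jx_j^2+2\sum_{j<k}l_jl_kx_jx_k\Big)=KV^2
\]
for all $x\in\{1\}\times\mathcal A^p$ with $x_1\equiv\dots\equiv x_p\equiv\epsilon\pmod q$. By Lemma \ref{l1}, each lag ranges over an infinite set. Both sides are homogeneous of degree four, so this is an identity of polynomials in $x_0,\dots,x_p$.

For $j\ge1$, the terms that are odd in both $x_0$ and $x_j$ give $(c_0l_j+c_jl_0)V+2l_0l_jb'z=0$, that is,
\[
\Big(\frac{c_0}{l_0}+\frac{c_j}{l_j}\Big)\Lambda+2b=0 .
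\]
Multiply by $\mathrm i\omega$ and let $q\to\infty$. This gives $c_0/\sigma_0^2+\epsilon c_j/\sigma_j^2=0$ for both signs $\epsilon$. Hence $c=0$, then $b=0$, and finally $v=0$.
\end{proof}

\section{Proof of Theorems \ref{t2} and \ref{t3}}

For $d\in\mathcal D$ with $I_g(d)<\infty$, define the score $s_d(x,y):=\dot P_x[d](y)/P_x(y)$. It lies in $H$, and $\E s_d^2=I_g(d)$. Let $\mathcal T$ be the space of these scores. The first lemma shows that the controls capture all first-order restrictions of the model. The second provides the least favorable submodels.

\begin{lemma}\label{l5}
For every score, $\E(\zeta s_d)=\dot\vartheta[d]$. Under \textbf{A1}, $\mathcal T$ is the orthogonal complement of $\mathcal C$ in $H$.
\end{lemma}
\begin{proof}
Since each $d_j$ has mass zero,
\[
\sum_ye\,\dot P_x[d](y)=\sum_jx_j\sum_kk\,d_j(k),\qquad
\sum_y(e^2-z'\Lambda)\dot P_x[d](y)=\sum_jx_j^2\sum_k(k-\phi_j)^2d_j(k),
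\]
the second formula being needed only if $r=2$. The first claim follows from the definition of $A$.

Differentiating (\ref{zero}) along $h=g+\epsilon d$, with $c_x=\pi(x)$, gives $\mathcal T\perp\mathcal C$.

Conversely, let $s\in H$ be orthogonal to $\mathcal C$, and put $\mu_x:=s(x,\cdot)P_x$ when $\pi(x)>0$. These measures have mass zero, and they lie in $\ell_r$ by the Cauchy--Schwarz inequality. By (\ref{near}), there is a non-zero $a\in\mathcal A$ with $\|R_ag_0-\delta_0\|_r<1$. Then $U:=\sum_{k\ge0}(\delta_0-R_ag_0)^{*k}\in\ell_r$ is the convolution inverse of $R_ag_0$, and it is supported in $\K$. Under \textbf{A1} one has $0\in\mathcal A$, so the states $o$ and $o_{ja}$ have positive probability. Define $d\in\mathcal D$ by
\[
d_0:=\mu_o,\qquad d_j:=U*\big(R_a\mu_{o_{ja}}-g_j*R_ad_0\big),\quad j=1,\dots,p,
\]
and put $\nu_x:=\mu_x-\dot P_x[d]$. Differentiating (\ref{div}) shows that $\nu_o=0$ and $R_a\nu_{o_{ja}}=0$.

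The derivative of every control at $J$ vanishes in the direction $(\pi(x)\mu_x)_x$ by assumption, and in the direction $(\pi(x)\dot P_x[d])_x$ by (\ref{zero}). So it vanishes in the direction $(\pi(x)\nu_x)_x$. For the control (\ref{c2}) this reads
\[
\pi(x)\,\pi(o)^{p+1}\prod_{j=1}^p\pi(o_{ja})\cdot\Big[\nu_x*\Conv_{j=1}^p(R_ag_0)^{(x_j)}\Big](y)=0\qquad\text{for all }y .
\]
Convolution with $U^{(x_1)}*\dots*U^{(x_p)}$ gives $\nu_x=0$ whenever $\pi(x)>0$. Thus $s=s_d\in\mathcal T$.
\end{proof}

\begin{lemma}\label{l6}
Assume \textbf{A1} and \textbf{A2}, and let $d^1,\dots,d^m\in\mathcal D$ have orthonormal scores. There are $h^N\in\G_r$ and finitely supported $d^{l,N}\in\mathcal D$, with $d_j^{l,N}$ vanishing outside the support of $h_j^N$, such that as $N\to\infty$,
\[
\|h^N-g\|_{2r}\to0,\qquad\|d^{l,N}-d^l\|_r\to0,\qquad I_{h^N}\Big(\sum_l\alpha_ld^{l,N}\Big)\to|\alpha|^2\quad\text{for all }\alpha\in\mathbb R^m .
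\]
\end{lemma}
\begin{proof}
a) \emph{Construction.} Obtain $d_j^{l,N}$ from $d_j^l$ by moving the mass outside $[-N,N]$ to zero, and put $\eta:=N^{-r}$. Since $\|d^l\|_r<\infty$, dominated convergence gives
\[
\|d^{l,N}-d^l\|_r\to0,\qquad\|d^{l,N}-d^l\|_0=o(\eta),\qquad\eta\|d^{l,N}\|_{2r}\to0 .
\]
Let $\nu_j^N:=\sum_l|d_j^{l,N}|$ and $h_j^N:=(1-\eta\overline{\nu}_j^N)g_j+\eta\nu_j^N$. Then $h^N\in\G_r$ for large $N$, $\|h^N-g\|_{2r}\to0$, and $(h^N-g)/\eta$ converges in $\ell^1$.

A superscript $N$ now refers to $h^N$. By multilinearity, $(P_x^N-P_x)/\eta$ converges in $\ell^1$ uniformly in $x$. By (\ref{pert}), $(\pi^N-\pi)/\eta$ converges in $\ell^1$. Also $P_x^N\ge(1-C\eta)P_x$.

b) \emph{For every state $x$, the laws $P_x^N$ and $P_x$ have the same support.} If $g_0$ has support $\K$, so do both laws, by \textbf{A0}. In the other two cases of \textbf{A2}, it suffices to show that $d_j$ vanishes outside the support of $g_j$ whenever $I_g(d)<\infty$. For $j=0$ this holds because $\dot P_o[d]=d_0$ and $\pi(o)>0$. For $j\ge1$ it is trivial if $g_j$ has support $\K$. If $g_0$ has finite support, choose $a\in\mathcal A$ so large that this support lies in $(-|a|/2,|a|/2)$. Then $R_aP_{o_{ja}}=g_j$ and $R_a\dot P_{o_{ja}}[d]=d_j$, and the claim follows from $\pi(o_{ja})>0$.

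c) \emph{Information.} Fix $\alpha$, and put $d:=\sum_l\alpha_ld^l$ and $d^{(N)}:=\sum_l\alpha_ld^{l,N}$. Define
\[
\mu_x^N:=\dot P_x^N[d^{(N)}],\qquad s_N(x,y):=\frac{\mu_x^N(y)}{P_x^N(y)},\qquad i_N(x):=\sum_ys_N(x,y)\mu_x^N(y).
\]
Since $\eta|d_j^{(N)}|\le Ch_j^N$, the functions $\eta s_N$ are uniformly bounded. By b) they vanish outside the support of $P_x$, and on that support $s_N$ has a finite limit. So $\eta s_N\to0$ pointwise. By multilinearity, $(\mu_x^N-\dot P_x[d])/\eta$ converges in $\ell^1$ for each $x$, with norm bounded uniformly in $x$ and $N$.

The following fact is used three times: if $f_N\to0$ boundedly and pointwise, and $\mu_N$ converges in $\ell^1$, then $\sum f_N\mu_N\to0$. Firstly, it shows that $\eta\,i_N(x)\to0$, boundedly in $x$. Secondly, with $a_N:=\sum_x\pi(x)i_N(x)<\infty$,
\[
I_{h^N}(d^{(N)})-a_N=\sum_x\frac{\pi^N(x)-\pi(x)}\eta\,\eta\,i_N(x)\to0 .
\]
Thirdly,
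\[
a_N-\E(s_Ns_d)=\sum_x\pi(x)\sum_y\eta s_N(x,y)\,\frac{\mu_x^N(y)-\dot P_x[d](y)}\eta\to0 .
\]
Now $\E s_N^2\le a_N/(1-C\eta)$ and $\E s_d^2=|\alpha|^2$. Hence $a_N\le(1+o(1))|\alpha|\sqrt{a_N}+o(1)$, and $\limsup a_N\le|\alpha|^2$. Fatou's lemma gives $\liminf a_N\ge|\alpha|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
a) By Lemma \ref{l5}, $\zeta-\Pi\zeta$ is the projection of $\zeta$ on $\mathcal T$. So $v'\Sigma_5v$ is the supremum of $(\E(v'\zeta s_d))^2=(v'\dot\vartheta[d])^2$ over the scores of norm at most one. This proves i).

b) \emph{Upper bound.} There are integers $n_k\to\infty$ and laws $g^{n_k}\to g$ along which the risk of $\wh\vartheta_{5n}$ tends to $\mathcal R_g(\wh\vartheta_{5n})$. By Lemma \ref{l3} i), along a further subsequence the covariance matrix of $\zeta^n-\Pi_n\zeta^n$ tends to some $\Sigma$ with $\Sigma_5-\Sigma$ positive semi-definite. By Lemmas \ref{l3} iii) and \ref{l4}, the risk tends to $\int w\,d\mathcal N(0,\Sigma)$. By Anderson's inequality, this is at most $\int w\,d\mathcal N(0,\Sigma_5)$.

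c) \emph{Lower bound.} The following form of the H\'ajek--Le Cam theorem is used (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose a model indexed by $\alpha\in\mathbb R^m$ is locally asymptotically normal at $0$ with non-singular information $\mathcal I$, and the parameter has derivative $D$ at $0$. For any estimator sequence, take the $\liminf$ of the maximal risk over the points $\alpha/\sqrt n$, with $\alpha$ in a finite set. The supremum of this quantity over finite sets is at least $\int w\,d\mathcal N(0,D\mathcal I^{-1}D')$.

If $\Sigma_5=0$ there is nothing to prove, since $w\ge w(0)$. Otherwise let $s_{d^1},\dots,s_{d^m}$ be an orthonormal basis of the span of the components of $\zeta-\Pi\zeta$. By Lemma \ref{l5}, the matrix $D$ with columns $\dot\vartheta[d^l]$ satisfies $DD'=\Sigma_5$.

Fix $\delta>0$, apply Lemma \ref{l6}, and take $N$ large. For small $\alpha$, the laws $h(\alpha):=h^N+\sum_l\alpha_ld^{l,N}$ lie in $\G_r$, within distance $\delta$ of $g$. The ratios $d_j^{l,N}/h_j^N$ are bounded, so
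\[
P_x^{h(\alpha)}(y)/P_x^N(y)=1+\alpha'\dot s(x,y)+\varrho_\alpha(x,y),
\]
where $\dot s$ is bounded, $\sup|\varrho_\alpha|=O(|\alpha|^2)$, and both terms have conditional mean zero under $h^N$. By (\ref{pert}), the initial state contributes $o_p(1)$ to the log-likelihood ratio of $h(\alpha/\sqrt n)$ to $h^N$. Expanding the logarithm, this ratio equals
\[
n^{-1/2}\sum_{t=1}^n\alpha'\dot s(X_t,Y_t)-\tfrac12\alpha'\mathcal I_N\alpha+o_p(1),
\qquad\text{where }\alpha'\mathcal I_N\alpha=I_{h^N}\Big(\sum_l\alpha_ld^{l,N}\Big).
\]
Local asymptotic normality follows from the martingale central limit theorem.

Let $D_N$ be the derivative of $\vartheta(h(\alpha))$ at $0$. The $\liminf$ of the maximal risk over the $\delta$-neighborhood is thus at least $\int w\,d\mathcal N(0,D_N\mathcal I_N^{-1}D_N')$. By Lemma \ref{l6}, $D_N\to D$ and $\mathcal I_N\to\mathbf I$. Letting $N\to\infty$ gives the lower bound. Applied to $\wh\vartheta_{5n}$, it also turns b) into an equality.
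\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $g^n\to g$ as in Appendix A. By Lemma \ref{l2} and Scheff\'e's lemma, $\wh J\to J$ in $\ell^1$ in probability. Since $\pi(o)>0$ and $R_a$ is a contraction, $\sup_a|\rho_a(\wh J)-\rho_a(J)|=o_p(1)$. By Lemma \ref{l1} and (\ref{near}), $\rho^*:=\sup_a\rho_a(J)>0$, while $\rho_a(J)\le\pi(o_{1a})\to0$ as $|a|\to\infty$. So, with probability tending to one, $\wh a$ lies in the finite set $\mathcal A_0:=\{a:\rho_a(J)>\rho^*/2\}$.

Fix $a\in\mathcal A_0$. The functional $\Psi_a$ involves at most two rows, and has bounded first and second derivatives on an $\ell^1$-neighborhood of $J$. By (\ref{div}), it equals $h_j(F)$ at every array $(c_xP_x^h)_x$ in this neighborhood, with $c$ and $h$ as in (\ref{zero}). Hence the functions $\zeta_a^n:=\nabla\Psi_a(J^n)$ belong to $H^n$, are uniformly bounded, and converge to $\zeta_a:=\nabla\Psi_a(J)$. Also $\E(\zeta_as_d)=d_j(F)$ for every score.

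As in (\ref{taylor}), Taylor's formula and Lemma \ref{l2} give $\sqrt n(\Psi_a(\wh J)-\psi^n)=S_n(\zeta_a^n)+o_p(1)$. They also show that the sample mean of $\nabla\Psi_a(\wh J)(X_t,Y_t)\,\wh\xi_t'$ is $\E^n(\zeta_a^n\xi^{n\prime})+O_p^*(n^{-1/2})$. So the estimator $\wh\psi_{n,a}$ built with this fixed $a$ satisfies
\[
\sqrt n(\wh\psi_{n,a}-\psi^n)=S_n(\zeta_a^n-\Pi_n\zeta_a^n)+o_p(1).
\]
For $a,\tilde a\in\mathcal A_0$, the difference $\zeta_a-\zeta_{\tilde a}$ is orthogonal to $\mathcal T$, and so lies in $\mathcal C$ by Lemma \ref{l5}. Lemma \ref{l3} i) then gives $\sqrt n(\wh\psi_{n,a}-\wh\psi_{n,\tilde a})=o_p(1)$. Therefore $\wh\psi_n$ has the displayed expansion as well.

The limit law follows from Lemma \ref{l3}, with $\tau^2=\E(\zeta_a-\Pi\zeta_a)^2<\infty$. The proof of Theorem \ref{t2} now applies with $\zeta_a$, $d_j(F)$ and this expansion in place of $\zeta$, $\dot\vartheta[d]$ and Lemma \ref{l4}.
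\end{proof}

\section{Proof of Proposition \ref{p1}}

\begin{proof}
Identify a state with the value of its lag, and let all limits refer to $\phi\to\infty$. Stationarity gives $\pi(0)=\mathrm e^{-\mu}(\mathrm e^{-\phi}+(1-\mathrm e^{-\phi})\pi(0))$, so that
\[
\mathrm e^{-\mu-\phi}\le\pi(0)\le\mathrm e^{-\phi}/(\mathrm e^\mu-1).
\]

a) Put $m:=\E(Y_t^{-2};Y_t\ge1)$. Since $Y_t\ge\Phi_{1t}Y_{t-1}$,
\[
m\le\mathrm e^{-\phi}+\pi(0)+m\,\E(\Phi_{1t}^{-2};\Phi_{1t}\ge1).
\]
The last expectation tends to zero, so $m=O(\mathrm e^{-\phi})$. The first diagonal entry of $A$ is
\[
\E\big((\mu+\phi Y_t^2)^{-1}\big)\le\pi(0)/\mu+m/\phi=O(\mathrm e^{-\phi}).
\]
The variance $v_4$ is the first diagonal entry of $A^{-1}$, and so is at least the reciprocal of this number.

b) Take $d_0(k)=(k-\mu)g_0(k)$ and $d_1=0$. Then $s_d=\E(\varepsilon_t-\mu|X_t,Y_t)$, so $I_g(d)\le\mu$, while $\sum_kk\,d_0(k)=\mu$. Theorem \ref{t2} i) gives $v_5\ge\mu$.

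c) Put $N:=\phi/2$ and $\varpi:=\PP(Y_t\ge N)$. Then $\varpi\ge\PP(\Phi_{1t}\ge N)(1-\pi(0))\to1$. Let $\chi(k):=\varpi^{-1}\sum_{a\ge N}\pi(a)(k\bmod a)$, so that $0\le\chi(k)\le k$, and $\chi(k)=k$ for $k<N$. Define
\[
f(a,y):=\frac{(y\bmod a)-\mu}\varpi\ \text{ for } a\ge N,\qquad f(0,y):=\frac{y-\chi(y)}{\pi(0)},
\]
and $f:=0$ at the other states. Modulo $a$, the measures $P_a$ and $\dot P_a[d]$ reduce to $g_0$ and $d_0$. Hence, for every score,
\[
\E(fs_d)=\sum_k\chi(k)d_0(k)+\sum_k(k-\chi(k))d_0(k)=\sum_kk\,d_0(k).
\]
By Theorem \ref{t2} i) and the Cauchy--Schwarz inequality,
\[
v_5\le\E f^2\le\frac\mu\varpi+\Big(\frac1\varpi+\frac1{\pi(0)}\Big)\E\big((\varepsilon_t+\mu)^2;\varepsilon_t\ge N\big).
\]
The last expectation is $O(\mathrm e^{-2\phi})$, because $\varepsilon_t$ has exponential moments of all orders. Therefore $v_5\to\mu$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=20pt \itemindent=-20pt \itemsep=0pt}
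\item Aknouche, A. (2015). Quadratic random coefficient autoregression with linear-in-parameters volatility. {\it Statistical Inference for Stochastic Processes}, 18, 99--125.
\item Aknouche, A., Gouveia, S. and Scotto, M. G. (2023). Random multiplication versus random sum: auto-regressive-like models with integer-valued random inputs. arXiv:2312.11137.
\item Billingsley, P. (1968). {\it Convergence of Probability Measures}. Wiley.
\item Botosaru, I. and Powell, J. L. (2026). Moments of random coefficients in short panels. arXiv:2608.31085.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. {\it Journal of Econometrics}, 34, 305--334.
\item Drost, F. C., van den Akker, R. and Werker, B. J. M. (2009). Efficient estimation of auto-regression parameters and innovation distributions for semiparametric integer-valued AR($p$) models. {\it Journal of the Royal Statistical Society B}, 71, 467--485.
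\item Faymonville, M. and Jentsch, C. (2025). Joint semi-parametric INAR bootstrap inference for model coefficients and innovation distribution. arXiv:2507.11124.
\item H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. {\it Proceedings of the Sixth Berkeley Symposium}, 1, 175--194.
\item Hall, P. and Heyde, C. C. (1980). {\it Martingale Limit Theory and Its Application}. Academic Press.
\item Koul, H. L. and Schick, A. (1996). Adaptive estimation in a random coefficient autoregressive model. {\it Annals of Statistics}, 24, 1025--1052.
\item M\"uller, U. U., Schick, A. and Wefelmeyer, W. (2001). Improved estimators for constrained Markov chain models. {\it Statistics \& Probability Letters}, 54, 427--435.
\item Nicholls, D. F. and Quinn, B. G. (1982). {\it Random Coefficient Autoregressive Models: An Introduction}. Springer.
\item Penev, S., Peng, H., Schick, A. and Wefelmeyer, W. (2004). Efficient estimators for functionals of Markov chains with parametric marginals. {\it Statistics \& Probability Letters}, 66, 335--345.
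\item Schick, A. (1996). $\sqrt n$-consistent estimation in a random coefficient autoregressive model. {\it Australian Journal of Statistics}, 38, 155--160.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\end{list}

\end{document}
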